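\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PD}{{\rm PD}}
\newcommand{\vv}[1]{{\boldsymbol #1}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Coro}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}
\numberwithin{equation}{section}

\title[The number of blocks in hitting partitions]{The number of blocks in hitting partitions of max-stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy

\begin{abstract}
The hitting partition of a max-stable random vector groups together the coordinates whose maxima are caused by the same underlying event. We determine all possible laws of its number of blocks when the dimension is unrestricted. A bounded positive integer-valued random variable $K$ arises in this way if and only if the sequence $\P(K>k)^{1/k}$ is non-increasing, and strictly decreasing as long as it lies in $(0,1)$. The proof identifies the tail of $K$ with a limit of $h$-vectors of shellable simplicial complexes and applies Macaulay's theorem on Hilbert functions. As consequences, we characterize the Kendall distributions of extreme-value copulas, again in unrestricted dimension, and obtain dimension-free inequalities for the number of facets of the typical Poisson--Voronoi cell. We also show that the number of blocks of an exchangeable hitting partition of $\N$ is geometric or almost surely infinite in the max-stable case, and is one plus a mixed Poisson variable in the max-infinitely-divisible case with continuous marginals.
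\end{abstract}

\maketitle

\section{Introduction}

A max-stable random vector is the componentwise maximum of infinitely many random events, often pictured as storms. Its {\em hitting scenario} records which coordinates owe their value to the same event. This object appears in conditional distributions \cite{wang11,dombry13}, in likelihood inference \cite{stephenson05}, in exact simulation \cite{dombry16}, and in the study of concurrent extremes and max-stable tessellations \cite{dombry18concurrent,dombry18tessellations}. This paper is about its most basic statistic, the number of distinct events that make up the maximum.

We first fix the definitions. Write $\N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$, and $\vee$ for the componentwise maximum. Call a measure $\mu$ on $E_n:=[0,\infty)^n\setminus\{\vv0\}$ {\em standard} if
\[
\mu(\{\vv\psi:\psi_i>x\})=1/x,\qquad x>0,\ i\in[n].
\]
Let $\{\vv\Psi_\ell\}_{\ell\in\N}$ be a Poisson point process with a standard mean measure $\mu$. Then
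\begin{equation}\label{eq:zeta}
\vv\zeta=(\zeta_1,\dots,\zeta_n):=\bigvee_{\ell=1}^\infty\vv\Psi_\ell
\end{equation}
is max-infinitely-divisible (max-i.d.) with $1$-Fr\'echet marginals and {\em exponent measure} $\mu$. Every max-i.d.~law with continuous marginals takes this form after monotone transformations of the coordinates \cite[Chapter 5]{resnick87}, and these are the only max-i.d.~laws that we consider. The vector $\vv\zeta$ is max-stable exactly when
\begin{equation}\label{eq:hom}
\mu(tA)=t^{-1}\mu(A)\qquad\mbox{for all $t>0$ and Borel sets $A\subset E_n$}.
\end{equation}
Almost surely each $\zeta_i$ is attained by a single point $\vv\Psi_\ell$, and we say that this point {\em wins} coordinate $i$. The {\em hitting partition} $\Pi_n$ of $[n]$ puts two coordinates in one block when they are won by the same point. Its number of blocks $|\Pi_n|$ is also known as the number of extremal functions. The same definitions apply to sequences $\{\zeta_i\}_{i\in\N}$ and give random partitions of $\N$.

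Earlier work starts from a model and computes its partition. Dombry and \'Eyi-Minko \cite{dombry13} gave integral formulae for the law of $\Pi_n$. Dombry, Ribatet and Stoev \cite{dombry18concurrent} studied the {\em concurrence probability} $\P(|\Pi_n|=1)$. Stoev and Wang \cite{stoev19} identified the whole law of $\Pi_n$ for their sub-Fr\'echet max-i.d.~distributions, and found the Poisson--Dirichlet partitions $\PD(\alpha,0)$ and $\PD(0,\theta)$ among them. They pointed out that their class misses some exchangeable partitions, and that other exponent measures could produce new ones.

Their remark suggests the inverse question: what can a hitting partition look like when $\mu$ is arbitrary? Every deterministic partition occurs, by taking independent groups of identical coordinates, so one might expect the number of blocks to be unconstrained. This is so for max-i.d.~laws (Example \ref{ex:maxid}). Our main result shows that max-stability imposes a family of nonlinear constraints, and lists all of them.

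\begin{Thm}\label{thm:main}
Let $K$ be a bounded random variable with values in $\N$, and set $a_k:=\P(K>k)^{1/k}$, $k\in\N$. Then $K$ is distributed as $|\Pi_n|$ for some $n\in\N$ and some $n$-variate max-stable law if and only if, for all $k\in\N$,
\begin{equation}\label{eq:cond}
a_{k+1}\le a_k,\quad\mbox{with strict inequality whenever }0<a_k<1.
\end{equation}
In this case the law can be chosen max-linear, that is, with $\mu$ carried by finitely many rays.
\end{Thm}

For example, no max-stable vector has one, two and three blocks with probabilities $\frac12,\frac14,\frac14$, while the probabilities $\frac12,\frac14+\epsilon,\frac14-\epsilon$ occur for every $\epsilon\in(0,\frac14]$. In reliability theory, laws with non-increasing $a_k$ are called discrete IFRA (increasing failure rate average) \cite{birnbaum66,esary73}. We are not aware of an earlier restriction on the law of $|\Pi_n|$ valid for all max-stable distributions. The theorem leaves the dimension free, and it does not describe the smaller set of laws available for a fixed $n$.

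The proof of necessity is algebraic. We replace $\mu$ by a large finite sample and form a simplicial complex from those subsets whose maximum is exceeded, in some coordinate, by many sample points. The rescaled $h$-vector of this complex converges to the sequence $\P(|\Pi_n|>k)/k!$, and Macaulay's bound on the growth of Hilbert functions turns into \eqref{eq:cond}.

The combinatorial and algebraic tools are classical. The complex is the dual complex of a greedoid, whose shellability is due to Bj\"orner, Korte and Lov\'asz \cite{bjorner85}. The passage from such complexes to Macaulay's bound is due to Stanley \cite{stanley77}. Ball and Provan \cite{ball82} used it to bound the reliability of networks, which is the closest probabilistic precedent that we know. Continuous analogues of $h$-vectors were considered, for a different problem, by Wagner and Welzl \cite{wagner01}. What is new here is the connection with hitting partitions, the strictness in \eqref{eq:cond}, and the converse.

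Our second result, Theorem \ref{thm:exch}, returns to the setting of \cite{stoev19}. It lists all laws of the total number of blocks of an {\em exchangeable} hitting partition of $\N$, for both max-stable and max-i.d.~laws. In the max-stable case these are exactly the laws for which $a_k$ is constant.

{\em Organization of the paper.} Theorem \ref{thm:main} is proved in Section \ref{sec:stable}, where the algebraic background is also recalled. Section \ref{sec:exch} treats exchangeable partitions. Section \ref{sec:related} gives consequences for moments, scaling limits, extreme-value copulas and random polytopes.

\section{Hitting partitions of max-stable distributions}\label{sec:stable}

Let $\mu$ be standard and satisfy \eqref{eq:hom}, and write $K=|\Pi_n|$. The exponent function
\[
V(\vv x):=\mu([\vv0,\vv x]^c)=-\log\P(\vv\zeta\le\vv x),\qquad\vv x\in[0,\infty)^n,
\]
satisfies
\begin{equation}\label{eq:V}
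V(t\vv x)=V(\vv x)/t\qquad\mbox{and}\qquad V(\vv x)\ge\max_{i\in[n]}1/x_i.
\end{equation}
Also $|V(\vv x)-V(\vv y)|\le\sum_i|1/x_i-1/y_i|$ on $(0,\infty)^n$, where $V$ is finite. Hence $V$ is a continuous map from $[0,\infty)^n$ to $(0,\infty]$.

Given a tuple $(\vv\psi_1,\dots,\vv\psi_j)\in E_n^j$, we denote its maximum by $\vv x$, and the maximum with $\vv\psi_l$ left out by $\vv x^{(l)}$. For $j\ge2$ define the open set
\[
M_j:=\Big\{(\vv\psi_1,\dots,\vv\psi_j)\in E_n^j:\ V(\vv x)<1<\min_{l\in[j]}V(\vv x^{(l)})\Big\}.
\]
We shall deduce the necessity of \eqref{eq:cond} from the following sharper inequality.

\begin{Thm}\label{thm:ineq}
For every max-stable vector \eqref{eq:zeta} and every $k\in\N$,
\begin{equation}\label{eq:ineq}
\P(K>k+1)+\mu^{\otimes(k+1)}(M_{k+1})\le\P(K>k)^{(k+1)/k}.
\end{equation}
\end{Thm}

The proof uses three lemmas. The first recovers the law of $K$ from that of $V(\vv\zeta)$. It is an instance of the gamma-type identities for homogeneous Poisson processes \cite{moller96}. For $n=2$, see \cite{ghoudi98} and \cite{dombry18concurrent}.

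\begin{Lem}\label{lem:gamma}
Given $K=k$, the variable $V(\vv\zeta)$ has the gamma law with shape $k$ and rate $1$. Consequently,
\begin{equation}\label{eq:gamma}
\P(V(\vv\zeta)>t)=e^{-t}\sum_{k=0}^{n-1}\P(K>k)\frac{t^k}{k!},\qquad t\ge0.
\end{equation}
\end{Lem}

\begin{proof}
Let $\mathcal E_k\subset E_n^k$ consist of the tuples such that each coordinate of $\vv x$ is positive and is attained by exactly one entry, and each entry attains at least one coordinate. Almost surely, a $k$-tuple of distinct Poisson points lists the winners if and only if it lies in $\mathcal E_k$ and all other points lie in $[\vv0,\vv x]$. The multivariate Mecke formula \cite[Theorem 4.4]{last18} therefore gives, for measurable $g\ge0$,
\[
\E\big[g(V(\vv\zeta));K=k\big]=\frac1{k!}\int_{\mathcal E_k}g(V(\vv x))e^{-V(\vv x)}\,d\mu^{\otimes k}.
\]
The set $\mathcal E_k$ is a cone. By \eqref{eq:hom} and \eqref{eq:V}, $\mu^{\otimes k}(\mathcal E_k\cap\{V(\vv x)\le v\})=c_kv^k$ for a constant $c_k$, which is finite by the case $g=1$. So the right-hand side equals $c_k\int_0^\infty g(v)v^{k-1}e^{-v}dv/(k-1)!$. This proves the first claim, and \eqref{eq:gamma} follows by summing the gamma tails.
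\end{proof}

Next we recall some notions from \cite[Chapter 5]{bruns98}. A {\em simplicial complex} on a finite set $U$ is a non-empty family $\Delta$ of subsets of $U$, called faces, that is closed under taking subsets. Its maximal faces are called facets. It is {\em shellable} if all facets have the same size $d$ and can be ordered so that, whenever $G'$ precedes $G$, some facet $G''$ preceding $G$ satisfies
\[
|G\setminus G''|=1\qquad\mbox{and}\qquad G\cap G'\subset G''.
\]
The {\em $h$-vector} of $\Delta$ is defined by the polynomial identity
\begin{equation}\label{eq:h}
\sum_{k\ge0}h_kq^k=\sum_{S\in\Delta}q^{|S|}(1-q)^{d-|S|}.
\end{equation}
Let $\beta_j$ be the number of inclusion-minimal non-faces of size $j$. Let $R=\mathbb Q[z_u:u\in U]$, graded by degree, and let $I$ be the ideal generated by the monomials $\prod_{u\in S}z_u$ with $S\notin\Delta$. We use two known facts.
\begin{enumerate}[(A)]
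\item If $\Delta$ is shellable, then $R/I$ is Cohen--Macaulay \cite[Theorem 5.1.13]{bruns98}. Thus there are linear forms $\theta_1,\dots,\theta_d$ such that each $\theta_r$ is a non-zero-divisor modulo $I+(\theta_1,\dots,\theta_{r-1})$. With $J=(\theta_1,\dots,\theta_d)$, one has $h_k=\dim(R/(I+J))_k$ for all $k$; see \cite{stanley77} and \cite[Section 5.1]{bruns98}.
\item Let $A$ be a quotient of $R$ by a homogeneous ideal, and $k,s\in\N$. If $\dim A_k\le\binom{s+k-1}{k}$, then $\dim A_{k+1}\le\binom{s+k}{k+1}$. This is Macaulay's theorem \cite[Theorem 4.2.10]{bruns98}, combined with the monotonicity of Macaulay's bound.
\end{enumerate}
The next lemma is Stanley's argument, with the minimal non-faces retained.

\begin{Lem}\label{lem:algebra}
If $\Delta$ is shellable, then all $h_k$ are non-negative, and for $k,s\in\N$,
\[
h_k\le\binom{s+k-1}{k}\qquad\mbox{implies}\qquad h_{k+1}+\beta_{k+1}\le\binom{s+k}{k+1}.
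\]
\end{Lem}

\begin{proof}
Non-negativity follows from (A). We claim that $I\cap(\theta_1,\dots,\theta_r)\subset IJ$ for $0\le r\le d$. Indeed, if $f=\sum_{j\le r}f_j\theta_j\in I$, then (A) gives $f_r\in g+(\theta_1,\dots,\theta_{r-1})$ for some $g\in I$. So $f-g\theta_r\in I\cap(\theta_1,\dots,\theta_{r-1})$, and the claim follows by induction. In particular $I\cap J=IJ$.

Let $I'\subset I$ be generated by the monomials in $I$ of degree at most $k$, and let $A=R/(I'+J)$. The kernel of the surjection $A\to R/(I+J)$ is
\[
(I+J)/(I'+J)\cong I/(I'+I\cap J)=I/(I'+IJ).
\]
It vanishes in degree $k$. Since $(IJ)_{k+1}\subset I'$, its part of degree $k+1$ is $(I/I')_{k+1}$, which has a basis indexed by the minimal non-faces of size $k+1$. Thus $\dim A_k=h_k$ and $\dim A_{k+1}=h_{k+1}+\beta_{k+1}$, and (B) applies.
\end{proof}

Suppose now that $U$ is the union of $n$ {\em lists}, each a linearly ordered subset of $U$. Call a set {\em feasible} if it is a union of initial segments of the lists, empty segments being allowed. Feasible sets are closed under unions. They also have the following {\em extension property}: if $P\subset B$ are feasible, one can pass from $P$ to $B$ through feasible sets, adding one element at a time. To see this, add the entries of the initial segments that make up $B$ in their order, skipping those already present. The third lemma is a special case of the theorem of \cite{bjorner85} on greedoids, and we include its short proof.

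\begin{Lem}\label{lem:shell}
For $1\le m<|U|$, the subsets of $U$ that are disjoint from some feasible set of size $m$ form a shellable complex, with facets of size $|U|-m$.
\end{Lem}

\begin{proof}
The facets are the complements of the feasible sets $B$ of size $m$. Fix any linear order on $U$. Let $w(B)$ be the lexicographically first ordering of $B$ in which every prefix is a feasible set. It exists by the extension property. Order the facets lexicographically by these words.

Suppose $w(B')<w(B)$. Let $P$ be the set of letters in their longest common prefix, and $u$ the next letter of $w(B')$. Then $P\cup\{u\}$ is feasible. We have $u\notin B$, since otherwise the extension property would give an admissible ordering of $B$ before $w(B)$. Let $z$ be the last letter of $w(B)$. The set $B\setminus\{z\}$ is feasible and contains $P$, so
\[
B'':=(B\setminus\{z\})\cup\{u\}=(B\setminus\{z\})\cup(P\cup\{u\})
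\]
is feasible and has size $m$. It has an admissible ordering that starts with the common prefix followed by $u$, whence $w(B'')<w(B)$. Finally, $B''\setminus B=\{u\}$ and $B''\subset B\cup B'$. Taking complements gives the shelling condition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
{\em Step 1: discretization.} Let $D=\{\vv\psi:\max_i\psi_i>1/2\}$, so that $2\le\mu(D)\le2n$. Take an i.i.d.~sequence with law $\mu(\cdot\cap D)/\mu(D)$, and let $U_m$ consist of its first $\lfloor m\mu(D)\rfloor$ terms. Put $N_m(\vv x)=|U_m\setminus[\vv0,\vv x]|$. The following hold almost surely, the last by the multivariate Glivenko--Cantelli theorem:
\begin{enumerate}[(i)]
\item for each $i$, no two terms have the same positive $i$-th coordinate;
\item $\mu_m:=m^{-1}\sum_{\vv u\in U_m}\delta_{\vv u}$ converges weakly to $\mu(\cdot\cap D)$;
\item $N_m(\vv x)/m\to V(\vv x)$ uniformly in $\vv x\in[1/2,\infty)^n$.
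\end{enumerate}
Fix a realization with these properties.

Let the $i$-th list consist of the points $\vv u\in U_m$ with $u_i>1/2$, in decreasing order of $u_i$. Let $\Delta_m$ be the complex of Lemma \ref{lem:shell} for $U_m$ and $m$, with associated numbers $h_k(m)$ and $\beta_j(m)$. Write $\vv e=(1/2,\dots,1/2)$, and $\vee S$ for the maximum of $S\subset U_m$, with $\vee\emptyset=\vv0$. The largest feasible set disjoint from $S$ is $U_m\setminus[\vv0,\vv e\vee(\vee S)]$. By the extension property,
\[
S\in\Delta_m\quad\mbox{if and only if}\quad N_m(\vv e\vee(\vee S))\ge m.
\]
By \eqref{eq:V},
\begin{equation}\label{eq:trunc}
\min\{V(\vv e\vee\vv y),2\}=\min\{V(\vv y),2\},\qquad\vv y\in[0,\infty)^n.
\end{equation}
Hence (iii) shows that for each $\epsilon\in(0,1)$, all large $m$ and all $S\subset U_m$,
\begin{equation}\label{eq:faces}
V(\vee S)>1+\epsilon\ \Longrightarrow\ S\in\Delta_m,\qquad
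V(\vee S)<1-\epsilon\ \Longrightarrow\ S\notin\Delta_m.
\end{equation}

{\em Step 2: the limit of the $h$-vectors.} Fix $t>0$. For $m>t$, form a random set $S_m$ by keeping each point of $U_m$ independently with probability $t/m$. For $\vv x\ge\vv e$,
\[
\P(\vee S_m\le\vv x)=(1-t/m)^{N_m(\vv x)}\to e^{-tV(\vv x)}=\P(t\vv\zeta\le\vv x).
\]
So $\vv e\vee(\vee S_m)$ converges in law to $\vv e\vee t\vv\zeta$. The variable $V(t\vv\zeta)=V(\vv\zeta)/t$ has no atoms, by Lemma \ref{lem:gamma}. The continuity of $V$, \eqref{eq:trunc} and \eqref{eq:faces} now yield
\[
\P(S_m\in\Delta_m)\to\P(V(\vv\zeta)>t).
\]
On the other hand, the facets of $\Delta_m$ have size $|U_m|-m$, so \eqref{eq:h} gives
\[
\P(S_m\in\Delta_m)=\Big(1-\frac tm\Big)^m\sum_{k\ge0}\frac{h_k(m)}{m^k}\,t^k.
\]
Comparing with \eqref{eq:gamma}, we find that the polynomials $\sum_kh_k(m)m^{-k}t^k$ converge to $\sum_k\P(K>k)t^k/k!$ for every $t>0$. Their coefficients are non-negative, so they are uniformly bounded on every disc in the complex plane. By Vitali's theorem the coefficients converge:
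\begin{equation}\label{eq:hlimit}
\lim_{m\to\infty}\frac{k!\,h_k(m)}{m^k}=\P(K>k),\qquad k\ge0.
\end{equation}

{\em Step 3: the minimal non-faces.} For $j\ge2$, let $M_j^\epsilon\subset M_j$ be the open set where $V(\vv x)<1-\epsilon$ and $\min_lV(\vv x^{(l)})>1+\epsilon$. For a tuple in $M_j$, all coordinates of $\vv x$ exceed $1$, and removing any entry changes the maximum. So the entries are distinct and lie in $D$. By \eqref{eq:faces}, for large $m$ every tuple in $U_m^j\cap M_j^\epsilon$ is an ordering of a minimal non-face of $\Delta_m$. Thus $j!\,\beta_j(m)/m^j\ge\mu_m^{\otimes j}(M_j^\epsilon)$. Applying (ii) and the portmanteau theorem, and then letting $\epsilon\downarrow0$, we get
\begin{equation}\label{eq:betalimit}
\liminf_{m\to\infty}\frac{j!\,\beta_j(m)}{m^j}\ge\mu^{\otimes j}(M_j).
\end{equation}

{\em Step 4: conclusion.} Take $b>\P(K>k)^{1/k}$ and $s=\lceil bm\rceil$. By \eqref{eq:hlimit}, $h_k(m)\le\binom{s+k-1}k$ for large $m$. Lemma \ref{lem:algebra} then gives $h_{k+1}(m)+\beta_{k+1}(m)\le\binom{s+k}{k+1}$. Multiply by $(k+1)!/m^{k+1}$ and let $m\to\infty$. By \eqref{eq:hlimit} and \eqref{eq:betalimit}, the left-hand side of \eqref{eq:ineq} is at most $b^{k+1}$. Letting $b\downarrow\P(K>k)^{1/k}$ proves \eqref{eq:ineq}.
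\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\em Necessity.} Inequality \eqref{eq:ineq} gives $a_{k+1}\le a_k$. Suppose $0<a_k<1$, and put $j=k+1$. It suffices to show that $\mu^{\otimes j}(M_j)>0$.

We have $\P(K=j)\ge a_k^k-a_k^{k+1}>0$. By the proof of Lemma \ref{lem:gamma}, $\mu^{\otimes j}(\mathcal E_j)>0$. So $\mathcal E_j$ contains a tuple $(\vv\psi_1,\dots,\vv\psi_j)$ with all entries in the support of $\mu$. This support is a cone, by \eqref{eq:hom}.

Fix $l\in[j]$ and a coordinate $i$ attained by $\vv\psi_l$, so that $x_i^{(l)}<x_i$. The open set
\[
O=\{\vv\psi\in E_n:\ \psi_i>x_i^{(l)},\ \psi_{i'}<x_{i'}\mbox{ for all }i'\in[n]\}
\]
contains $s\vv\psi_l$ for $s<1$ close to $1$, and hence $\mu(O)>0$. As $O\subset[\vv0,\vv x]\setminus[\vv0,\vv x^{(l)}]$, we get $V(\vv x^{(l)})>V(\vv x)$. We can therefore choose $c$ with $V(\vv x)<c<\min_lV(\vv x^{(l)})$. The tuple $(c\vv\psi_1,\dots,c\vv\psi_j)$ lies both in the open set $M_j$ and in the support of $\mu^{\otimes j}$. Thus $\mu^{\otimes j}(M_j)>0$.

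{\em Sufficiency.} Assume \eqref{eq:cond}. Let $r$ be the first index with $a_r<1$, and $d$ the first with $a_d=0$. If $r=d$, then $K=d$ almost surely, and we take $d$ independent coordinates. Otherwise $1>a_r>\cdots>a_{d-1}>0$. Let $Q$ be a closed cube centered at $\vv a=(a_r,\dots,a_{d-1})$, with half-width $\epsilon>0$ so small that all $\vv b\in Q$ satisfy $1>b_r>\cdots>b_{d-1}>0$. Put $b_{r-1}=1$ and $b_d=0$.

For $m\ge d$ let $U=\{r-1,\dots,d-1\}\times[m]$. Give the element $u=(j,i)$ the {\em type} $j$ and the weight $w(u)=(b_j-b_{j+1})/m$. The weights are positive and sum to one. Define
\[
\mathcal C:=\{C\subset U:\mbox{ every element of $C$ has type at least }|C|\}.
\]
This family is closed under taking subsets, and its members have fewer than $d$ elements. With $\{Z_u\}_{u\in U}$ i.i.d.~standard $1$-Fr\'echet, consider the max-linear vector
\[
\zeta_C:=\frac1{w(U\setminus C)}\bigvee_{u\notin C}w(u)Z_u,\qquad C\in\mathcal C.
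\]
Its hitting partition groups the coordinates according to the maximizing index $u$. Denote the number of blocks by $K'$.

List $U$ as $u_1,u_2,\dots$ in decreasing order of $w(u)Z_u$. The index $u_l$ wins coordinate $C$ exactly when $u_1,\dots,u_{l-1}\in C$ and $u_l\notin C$. So it wins some coordinate if and only if $\{u_1,\dots,u_{l-1}\}\in\mathcal C$. Therefore, for $k\le d$,
\[
\{K'>k\}=\{u_1,\dots,u_k\mbox{ all have type at least }k\}.
\]
In particular $r\le K'\le d$.

The variables $1/(w(u)Z_u)$ are independent exponentials with rates $w(u)$. Hence $u_1,u_2,\dots$ is distributed as the order of first appearance in an i.i.d.~sample from $w$. It follows that $g_k(\vv b):=\P(K'>k)^{1/k}$ is continuous on $Q$. The first $k$ terms of the sample contain a repetition with probability at most $\binom k2/m$, and they all have type at least $k$ with probability $b_k^k$. Thus, for $r\le k<d$,
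\[
|g_k(\vv b)-b_k|\le|g_k(\vv b)^k-b_k^k|^{1/k}\le\Big(\tbinom k2\big/m\Big)^{1/k}.
\]
Choose $m$ so that all these bounds are at most $\epsilon$. Then $\vv b\mapsto\vv a+\vv b-\vv g(\vv b)$ maps $Q$ continuously into itself. By Brouwer's theorem it has a fixed point. At this point $\vv g(\vv b)=\vv a$, so $K'$ has the law of $K$.
\end{proof}

\begin{Rem}
By \eqref{eq:gamma} and the shock model theorem of \cite{esary73}, the monotonicity of $a_k$ implies that $\P(V(\vv\zeta)>t)^{1/t}$ is non-increasing. The latter property alone would not suffice to prove Theorem \ref{thm:main}. If $K$ is uniform on $\{2,4\}$, then the gamma mixture in Lemma \ref{lem:gamma} has a density proportional to $t(6+t^2)e^{-t}$. This density is log-concave, so the mixture has that property, although $a_2<a_3$.
\end{Rem}

\begin{Example}\label{ex:maxid}
Without max-stability, $|\Pi_n|$ can have the law of any $[n]$-valued random variable $K$. Put $c_1=0$, and define $c_i\in[0,\infty]$ by $e^{-1/c_i}=\P(K\ge i)$ for $i\ge2$. Let $\mu$ be the image of $s^{-2}ds$ under $s\mapsto(s\mathbf 1_{\{s>c_i\}})_{i\in[n]}$, plus the measure $s^{-2}\mathbf 1_{\{s\le c_i\}}ds$ on the $i$-th axis for each $i$. This measure is standard. Let $S$ be the largest parameter $s$ among the Poisson points of the first kind. That point wins the coordinates with $c_i<S$, and all other coordinates are singletons. Hence $\P(|\Pi_n|\ge i)=\P(S\le c_i)=\P(K\ge i)$ for $i\ge2$.
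\end{Example}

\section{Exchangeable hitting partitions of max-i.d.~distributions}\label{sec:exch}

Let $\Pi$ be an exchangeable random partition of $\N$, with $|\Pi|\in\N\cup\{\infty\}$ blocks. Say that $\Pi$ is {\em max-i.d.~realizable} if, for every $n$, its restriction to $[n]$ is distributed as the hitting partition of some vector \eqref{eq:zeta}. Say that it is {\em max-stable realizable} if these vectors can be chosen max-stable. The vectors need not be exchangeable, nor consistent in $n$. A random variable is {\em mixed Poisson} if it is conditionally Poisson with mean $W$, given a random $W\in[0,\infty]$. A Poisson variable with infinite mean is taken to be infinite.

\begin{Thm}\label{thm:exch}
Let $\Pi$ be an exchangeable random partition of $\N$.
\begin{enumerate}[(i)]
\item If $\Pi$ is max-i.d.~realizable, then $|\Pi|-1$ is mixed Poisson.
\item If $\Pi$ is max-stable realizable, then $\P(|\Pi|>k)=\rho^k$, $k\in\N$, for some $\rho\in[0,1]$.
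\end{enumerate}
Conversely, every mixed Poisson law occurs in (i), and every $\rho\in[0,1]$ occurs in (ii).
\end{Thm}

We use the following representation, due to Br\"uck, Mai and Scherer \cite{bruck23}, who state it for minima. The max-stable case is due to Mai \cite{mai20}. An exchangeable max-i.d.~sequence with standard $1$-Fr\'echet marginals has a unique exponent measure on $[0,\infty)^\N\setminus\{\vv0\}$, and it has the form
\begin{equation}\label{eq:BMS}
\mu=\int F^{\otimes\N}\,\Lambda(dF)+\sum_{i=1}^\infty b_i.
\end{equation}
Here $\Lambda$ is a $\sigma$-finite measure on the probability laws $F\ne\delta_0$ on $[0,\infty)$, and $b_i$ is a copy, on the $i$-th axis, of a single measure $b$ on $(0,\infty)$. We identify laws with their distribution functions. The condition on the marginals reads
\begin{equation}\label{eq:marg}
\int(1-F(x))\,\Lambda(dF)+b((x,\infty))=1/x,\qquad x>0.
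\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exch}]
{\em Step 1: reduction to an exchangeable sequence.} Let $\mathcal M_n$ be the set of standard measures on $E_n$, with the topology of vague convergence on $[0,\infty]^n\setminus\{\vv0\}$. It is closed, and $\mu(\{\max_i\psi_i>x\})\le n/x$ on it, so it is compact and metrizable. Condition \eqref{eq:hom} defines a closed subset. For $I\subset[n]$, let $\mu^I\in\mathcal M_{|I|}$ be the exponent measure of the coordinates in $I$, taken in increasing order. The map $\mu\mapsto\mu^I$ is continuous. The law of the hitting partition is also continuous in $\mu$. Indeed, vague convergence of mean measures implies weak convergence of the Poisson processes, and the partition is continuous at configurations with unique positive maxima (see the proof of \cite[Theorem 1]{dombry18concurrent}).

Let $\mu_N\in\mathcal M_N$ realize the restriction of $\Pi$ to $[N]$. By exchangeability, $\mu_N^I$ realizes the restriction to $[|I|]$. Fix $r\in\N$. For each $j\le r$, split $\mathcal M_j$ into finitely many sets of diameter at most $1/r$, and color each $j$-subset $I$ of $[N]$ by the set containing $\mu_N^I$. By Ramsey's theorem, for large $N$ there is an $r$-subset $I_r$ such that, for each $j\le r$, all its $j$-subsets have the same color. Put $\nu_r=\mu_N^{I_r}$.

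Along a subsequence of $r$, the measures $\nu_r^{[n]}$ converge to some $\lambda_n\in\mathcal M_n$ for every $n$. By construction, $\lambda_n^I=\lambda_{|I|}$ for all non-empty $I\subset[n]$. So the $\lambda_n$ define a max-i.d.~sequence that has the same law as each of its subsequences. It is exchangeable by the theorem of Ryll-Nardzewski \cite[Theorem 1.1]{kallenberg05}. Its hitting partition has the law of $\Pi$, and in case (ii) it is max-stable. We may therefore assume that $\Pi$ is the hitting partition associated with \eqref{eq:BMS}.

{\em Step 2: the winning points.} Generate the Poisson process as follows. Take a Poisson process $\{F_\ell\}_{\ell\ge1}$ with mean measure $\Lambda$, possibly with finitely many points. Given it, take independent variables $\Psi_{\ell,i}$ with laws $F_\ell$. Add independent Poisson processes on the axes. Let $\Psi_{0,i}$ be the largest point on the $i$-th axis, or $0$ if there is none. It has distribution function $F_0(x)=\exp(-b((x,\infty)))$. Each coordinate won by the index $0$ is a singleton of $\Pi$.

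Write $\lo(F)\le\hi(F)$ for the endpoints of the support of $F$. Note that $\lo(F_0)=0$, and set $\tau=\sup_{\ell\ge0}\lo(F_\ell)$. By \eqref{eq:marg}, almost surely $\sum_\ell(1-F_\ell(x))<\infty$ for all $x>0$. In particular, only finitely many $\lo(F_\ell)$ exceed any given $x>0$. We claim that, almost surely,
\begin{equation}\label{eq:wins}
\hi(F_\ell)>\sup_{\ell'\ne\ell}\lo(F_{\ell'})\quad\Longrightarrow\quad\ell\mbox{ wins infinitely many coordinates},
\end{equation}
where an empty supremum is $0$. Indeed, take $x$ strictly between the two sides. Given $\{F_\ell\}$, the coordinates are i.i.d., and each is won by $\ell$ with probability at least $(1-F_\ell(x))\prod_{\ell'\ne\ell}F_{\ell'}(x)>0$.

By \eqref{eq:wins}, $|\Pi|=\infty$ on the event $\{\hi(F_0)>\tau\}$. The same holds on $\{\tau=0\}$, because \eqref{eq:marg} forces $b\ne0$ or $\Lambda$ to be infinite.

Now suppose $\tau>0$ and $\hi(F_0)\le\tau$. Attach independent uniform marks $T_\ell\in(0,1)$ to the points $F_\ell$, $\ell\ge1$, and let $\ell_0$ maximize $(\lo(F_\ell),T_\ell)$ in the lexicographic order $\prec$. Then $\lo(F_{\ell_0})=\tau$. An index $\ell\ne\ell_0$ with $\hi(F_\ell)\le\tau$ never wins, since $\Psi_{\ell,i}\le\Psi_{\ell_0,i}$ for all $i$. Any index with $\hi(F_\ell)>\tau$ does win, by \eqref{eq:wins}.

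The index $\ell_0$ also wins in the remaining case $F_{\ell_0}=\delta_\tau$. To see this, note that $\Lambda(\{\delta_x\})=0$ for all $x>0$, by \eqref{eq:marg}. By the Mecke formula, almost surely no two distinct indices $\ell,\ell'\ge1$ satisfy $F_\ell=\delta_{\lo(F_{\ell'})}$. Hence $\sup_{\ell\ne\ell_0}\lo(F_\ell)<\tau$, and \eqref{eq:wins} applies. We conclude that
\begin{equation}\label{eq:count}
|\Pi|-1=\#\{\ell\ge1:\ \ell\ne\ell_0,\ \hi(F_\ell)>\tau\}.
\end{equation}

{\em Step 3: proof of (i) and (ii).} By the Mecke formula, given $(\tau,T_{\ell_0})=(t,v)$ with $t>0$, the other marked points form a Poisson process with mean measure $\Lambda\otimes{\rm Leb}$ restricted to $\{(\lo(F),T)\prec(t,v)\}$. So the right-hand side of \eqref{eq:count} is conditionally Poisson with mean
\[
W=(\Lambda\otimes{\rm Leb})\big(\{(F,T):(\lo(F),T)\prec(\tau,T_{\ell_0}),\ \hi(F)>\tau\}\big).
\]
Setting $W=\infty$ on $\{\tau=0\}\cup\{\hi(F_0)>\tau\}$ proves (i).

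In the max-stable case $\mu$ satisfies \eqref{eq:hom}. So there are constants $c\in[0,1]$ and $c'\in[0,\infty]$ such that, for all $t>0$,
\begin{align*}
\Lambda(\lo>t)&=\mu\big(\inf\nolimits_i\psi_i>t\big)=c/t,\\
\Lambda(\lo<t<\hi)+\infty\cdot\mathbf 1_{\{\hi(F_0)>t\}}&=\mu\big(\inf\nolimits_i\psi_i<t<\sup\nolimits_i\psi_i\big)=c'/t.
\end{align*}
If $c=0$, then $\tau=0$, and (ii) holds with $\rho=1$. Otherwise $1/\tau$ is exponential with rate $c$. Since $\Lambda(\lo=t)=0$ for all $t>0$, we have $W=c'/\tau$. A Poisson variable with an exponential mean is geometric, and (ii) follows with $\rho=c'/(c+c')$, read as $1$ if $c'=\infty$.

{\em Step 4: the converse.} Take $b=0$. Given $\rho$, let $\Lambda$ be the image of $(1-\rho)s^{-2}ds$ under $s\mapsto\delta_s$, plus the image of $\rho s^{-2}ds$ under $s\mapsto(\delta_0+\delta_s)/2$, all divided by $1-\rho/2$. Then \eqref{eq:hom} and \eqref{eq:marg} hold, and $c'/(c+c')=\rho$.

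Given a random variable $W_0\in[0,\infty]$, put $s(y)=\P(W_0>y)$. Let $\Lambda$ be the image of $x^{-1}dx$ on $(0,1)$ under $x\mapsto\delta_x$, plus the image of Lebesgue measure on $\{y>0:s(y)>0\}$ under
\[
y\mapsto(1-e^{-y})\delta_0+e^{-y}\,{\rm Uniform}(0,s(y)).
\]
The function $\int(1-F(x))\Lambda(dF)$ is finite and continuous on $(0,1)$, where it decreases strictly from $\infty$ to $0$. So an increasing change of scale brings us to \eqref{eq:marg} without changing the partition. On the original scale, $\tau$ is uniform on $(0,1)$ and $W={\rm Leb}\{y>0:s(y)>\tau\}$. Hence $\P(W>y)=\P(\tau<s(y))=\P(W_0>y)$ for all $y>0$.
\end{proof}

The only bounded mixed Poisson variable is zero, and a restriction of a hitting partition is again a hitting partition. This gives the following corollary. For $\alpha<0$, it confirms the expectation of \cite{stoev19} that further Poisson--Dirichlet partitions do not arise from sub-Fr\'echet laws, and extends it to all laws \eqref{eq:zeta}.

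\begin{Coro}
Let $\Pi$ be an exchangeable partition of $\N$ such that $|\Pi|$ is bounded and $\P(|\Pi|=1)<1$. Then for all large $n$, its restriction to $[n]$ is not the hitting partition of any max-i.d.~vector with continuous marginals. This applies to $\PD(\alpha,-m\alpha)$ with $\alpha<0$ and integer $m\ge2$, which has exactly $m$ blocks \cite[Section 3.2]{pitman06}.
\end{Coro}

\section{Consequences for related distributions}\label{sec:related}

We begin with bounds that hold in every dimension. By Theorem \ref{thm:exch}(ii), the bounds in (i) and (ii) below are equalities for exchangeable max-stable sequences.

\begin{Coro}\label{c:bounds}
Let $K\in\N\cup\{\infty\}$ be the number of blocks of the hitting partition of a max-stable vector or sequence, and let $p=\P(K=1)$. Then $\P(K>k)^{1/k}$ is non-increasing in $k\in\N$. Moreover:
\begin{enumerate}[(i)]
\item $\P(K>j+k)\le\P(K>j)\P(K>k)$ and $\P(K>k)\le(1-p)^k$ for all $j,k\in\N$.
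\item Suppose $\E K<\infty$, and let $G$ be geometric on $\N$ with the same mean. Then $\E\varphi(K)\le\E\varphi(G)$ for every convex $\varphi\ge0$. In particular, ${\rm Var}(K)\le\E K\,(\E K-1)$.
\end{enumerate}
\end{Coro}

\begin{proof}
For a sequence, $|\Pi_n|\uparrow K$, so the monotonicity follows from Theorem \ref{thm:main}. Part (i) follows from $a_{j+k}^{j+k}\le a_j^ja_k^k$. For (ii), let $\rho=1-1/\E K$ and $d_k=a_k^k-\rho^k$. These numbers sum to zero, and as $a_k$ is non-increasing, there is $k_0\in\N$ with $d_k\ge0$ for $k<k_0$ and $d_k\le0$ for $k\ge k_0$. Assume $\E\varphi(G)<\infty$, and write $\varphi_k=\varphi(k+1)-\varphi(k)$. This sequence is non-decreasing, so
\[
\E\varphi(K)-\E\varphi(G)=\sum_{k\ge1}(\varphi_k-\varphi_{k_0})d_k\le0.\qedhere
\]
\end{proof}

The next corollary describes all scaling limits of the number of blocks. It constrains, for instance, the $\alpha$-diversity $\lim_n|\Pi_n|/n^\alpha$ of a max-stable sequence, whenever this limit exists and is finite.

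\begin{Coro}
A random variable $L\in[0,\infty)$ is the limit in law of $K_j/c_j$, for some constants $c_j\to\infty$ and numbers of blocks $K_j$ of hitting partitions of max-stable vectors, if and only if $\P(L>x)^{1/x}$ is non-increasing on $(0,\infty)$.
\end{Coro}

\begin{proof}
For continuity points $0<x<y$ of the law of $L$, let $j\to\infty$ in
\[
\P(K_j>\lfloor c_jy\rfloor)\le\P(K_j>\lfloor c_jx\rfloor)^{\lfloor c_jy\rfloor/\lfloor c_jx\rfloor}.
\]
Right-continuity extends the resulting inequality to all $0<x<y$. Conversely, put $a_k=\P(L>k/j)^{1/k}e^{-k/j^3}$ for $k<j^2$, and $a_k=0$ otherwise. This sequence satisfies \eqref{eq:cond}. Theorem \ref{thm:main} provides $K_j$ with $\P(K_j>k)=a_k^k$, and $K_j/j$ converges in law to $L$.
\end{proof}

The {\em Kendall distribution function} of a copula $C$ is $\kappa(u)=\P(C(\vv U)\le u)$, where $\vv U$ has distribution function $C$. For bivariate extreme-value copulas, Ghoudi, Khoudraji and Rivest \cite{ghoudi98} proved that $\kappa(u)=u+a\,u\log(1/u)$, where $1-a$ is Kendall's tau. We can now list the functions that occur when all dimensions are allowed.

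\begin{Coro}
A function $\kappa$ on $(0,1]$ is the Kendall distribution function of an extreme-value copula, of some dimension, if and only if
\[
\kappa(u)=u+u\sum_{k\ge1}\frac{\big(a_k\log(1/u)\big)^k}{k!}
\]
for a sequence $a_k\in[0,1]$ that is eventually zero and satisfies \eqref{eq:cond}.
\end{Coro}

\begin{proof}
For the copula of $\vv\zeta$, the variable $C(\vv U)$ is distributed as $e^{-V(\vv\zeta)}$. For any sequence as in the statement, $a_k^k$ is the tail of a bounded $\N$-valued random variable. Now combine Lemma \ref{lem:gamma} with Theorem \ref{thm:main}.
\end{proof}

Finally, several classical quantities of stochastic geometry count the blocks of a hitting partition.

\begin{Coro}\label{c:geom}
In any dimension $d$, the conclusions of Corollary \ref{c:bounds} hold when $K$ is one of the following:
\begin{enumerate}[(i)]
\item the number of vertices of the convex hull of a Poisson process on $\R^d\setminus\{\vv0\}$ whose mean measure $\nu$ is finite outside the unit ball, charges every open half-space with the origin on its boundary, and satisfies $\nu(tA)=t^{-\gamma}\nu(A)$ for some $\gamma>0$ and all $t>0$ and Borel sets $A$;
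\item the number of facets of the zero cell of a stationary Poisson hyperplane tessellation whose directional distribution is not carried by a great subsphere;
\item the number of facets of the typical cell of a stationary Poisson--Voronoi tessellation.
\end{enumerate}
\end{Coro}

\begin{proof}
In (i), the support of $\nu$ is a cone that lies in no closed half-space, and every open cone meeting it has infinite mass. So almost surely the hull contains a ball around the origin. Only finitely many of the points $\vv X_\ell$ lie outside this ball, and hence the hull is a polytope. Take a dense sequence of unit vectors $\vv v_i$. Up to scale constants, $\zeta_i=\bigvee_\ell\langle\vv X_\ell,\vv v_i\rangle_+^\gamma$ is a max-stable sequence of the form \eqref{eq:zeta}. A point that wins a coordinate is a vertex. Conversely, each vertex is the unique maximizer for a non-empty open set of directions, and so wins a coordinate. Thus the blocks correspond to the vertices.

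Parts (ii) and (iii) follow by polarity. In (ii), map the hyperplane $\{\vv y:\langle\vv y,\vv v\rangle=r\}$, where $|\vv v|=1$ and $r>0$, to the point $\vv v/r$. In (iii), the typical cell is the cell of a nucleus added at the origin, and we map every other nucleus $\vv x$ to $2\vv x/|\vv x|^2$. The image processes satisfy the assumptions of (i), with $\gamma=1$ and $\gamma=d$ respectively. Their convex hulls are the polar bodies of the cells, whose vertices correspond to the facets of the cells.
\end{proof}

\begin{Rem}
In a fixed dimension, facet numbers of Poisson cells have tails that decay much faster than geometrically; see for instance \cite{bonnet18} for hyperplane tessellations. Corollary \ref{c:geom} complements such asymptotic results, since it holds for every $k$ and involves no constant depending on $d$ or on the directional distribution.
\end{Rem}

\end{document}
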